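# A Hierarchy of Regret Rates for Online Learning with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with queries, a player may ask a few questions about the current losses before each action. Chiang and Lu introduced the problem for queries to single bits, and found that the regret over $T$ rounds falls from order $\sqrt T$ to a constant as the budget grows. We determine the growth of the optimal regret for every finite query model in their protocol, where the adversary sees each query before answering and the loss vector is revealed after each round. We let the adversary end the game early, which adds no power if it can give all actions the same loss.

With $N$ actions, the regret is either bounded or $\Theta(T^{1/2^k})$, for an integer $1\le k\le N-1$ that has a combinatorial description. All these rates occur. On a simple road network, checking $B\le N-2$ edges per round gives regret $\Theta(T^{1/2^{B+1}})$, so each further query takes a square root of the regret.

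We also treat two variants for finite models. If the adversary must fix the losses before the queries, the regret is bounded or $\Theta(\sqrt T)$. If it fixes all $T$ rounds in advance, and the player sees only her answers and her own loss, the regret is $\Theta(\sqrt T)$ or $O(T^{2/5}\ln T)$, and the exponent $2/5$ is attained. All constants depend on the model.

## 1 Introduction

A commuter who picks a route every morning can usually check a few roads before leaving, but not all of them. Without such checks she faces the standard online learning problem. She picks one of $N$ actions in each of $T$ rounds, and her regret is her total loss minus that of the best fixed action. The optimal regret is then of order $\sqrt{T\ln N}$ [6]. We would like to know how much the checks can save her.

Chiang and Lu [7] posed this question for $K$-bit losses and a budget of $B$ bit queries per round. Their adversary may choose each bit after it is queried. They showed that the regret remains of order $\sqrt T$ until about half of the $NK$ bits can be read, and that it is bounded once $B\ge NK/2+3K/2-1$. They asked what happens for other kinds of queries, and whether queries become stronger when the adversary must fix the losses first.

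Later work studied particular queries against an adversary that cannot see them. Bhaskara, Gollapudi, Im, Kollias and Munagala [5] obtained regret $O(\ln N)$ from one comparison of two actions per round. Russo et al. [13] and Di Gregorio, Gupta, Leonardi and Russo [8] found the optimal regret for a limited total number of best-action queries and of noisy comparisons, respectively. Bacchiocchi et al. [3] studied best-action queries with bandit feedback. As far as we know, no result covers arbitrary queries.

General classifications do exist for related problems. In finite partial monitoring, the only regret exponents are $0$, $1/2$, $2/3$ and $1$ [4], although Lattimore [10] found the exponent $4/7$ for another notion of regret. Mannor and Perchet [11] and Sandomirskiy [14] gave conditions for bounded and for $\sqrt T$ growth in approachability and in games with incomplete information. Since our player sees the whole loss vector after each round, one might expect these two behaviors to be the only ones.

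We show that there are more, and we find all of them. For every finite query model in the protocol of [7], with an adversary that may stop early, the optimal regret is bounded or has one of the orders
$$T^{1/2},\quad T^{1/4},\quad T^{1/8},\quad\ldots,\quad T^{1/2^{N-1}}.$$
An integer that we call the *depth* of the model decides which. Our upper and lower bounds match up to a factor independent of $T$. Every rate on the list arises in a routing problem, and also with the bit queries of [7] on a suitable set of loss vectors.

The intermediate rates have a simple cause. One way of querying may leave the player uncertain about two leading actions, while letting her gain steadily on a third. In $n$ such rounds she loses about $\sqrt n$ to the leaders and gains about $n$ on the third action. This gain pays for $n^2$ rounds of uncertainty about the third action. The depth measures how often the exchange can be repeated.

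Like the algorithm of [7], ours lets the weights of a no-query algorithm guide the queries, and uses the answers to cancel the second-order term in that algorithm's regret. The new ingredients are a choice of queries based on nested sets of leading actions, and a weight function whose scales grow by repeated squaring.

We then change the protocol. If the adversary must fix the losses before the queries, the hierarchy collapses to bounded regret and $\Theta(\sqrt T)$. With bandit feedback and an oblivious adversary, a different gap appears. In any finite model where regret $o(\sqrt T)$ is possible, so is $O(T^{2/5}\ln T)$, and the exponent cannot be lowered.

Two questions remain open. Our results concern the dependence on $T$ in a fixed model, so they do not capture effects such as the factor $\sqrt N$ saved at intermediate budgets in [7]. We also do not know the rates for bandit feedback against an adversary that sees the queries.

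Section 2 gives the definitions, and Section 3 works out the routing problem. Section 4 states the main theorem and proves its upper bounds, and Section 5 proves its lower bound. Sections 6 and 7 treat the two variants.

## 2 Preliminaries

Let $[N]=\{1,\ldots,N\}$ and $x^+=\max\{x,0\}$. For a function $\varphi$ and a distribution $q$ on its domain, $\varphi(q)$ denotes the expectation of $\varphi$ under $q$.

A *finite query model* consists of:

- a finite set $Y$ of states, with a loss vector $\ell(y)\in[0,1]^N$ for each state $y$;
- a finite set of queries, each of which is a function on $Y$;
- a budget $B$.

The player knows the model and $T$. In each round she asks at most $B$ queries, adaptively and possibly at random. The adversary answers each query after seeing it, and then secretly fixes a state consistent with its answers. The player draws an action, suffers its loss, and sees the loss vector.

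The adversary knows the past. It may end the game after any round, and it must do so by round $T$. If some state gives all actions the same loss, this is equivalent to playing exactly $T$ rounds. Let $L_{\mathcal A}$ and $L_i$ be the total losses of the player and of action $i$. The *optimal regret* $R_T$ is the minimax value of $\mathbb E[L_{\mathcal A}-\min_iL_i]$.

A *query strategy* is a deterministic decision tree that asks at most $B$ queries. The states that reach the same leaf form a *cell*. For $A\subseteq[N]$, let
$$d_A(y)=\max_{i,i'\in A}\big(\ell_i(y)-\ell_{i'}(y)\big),\qquad d_\emptyset=0.$$

**Definition 2.1.** A distribution $q$ on states is a *tie for $A$* if $d_A(q)>0$ and every action in $A$ minimizes $\ell_i(q)$ over $i\in[N]$. A chain $A_1\subseteq\cdots\subseteq A_k\subseteq[N]$ is *blocking* if every query strategy has a cell that supports a tie for some $A_j$. The *depth* of the model is the least length $k$ of a blocking chain, or $\infty$ if there is none.

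The sets in a shortest blocking chain are distinct and have at least two elements. Hence a finite depth lies between $1$ and $N-1$.

We need two basic facts. The first is the usual second-order bound for exponential weights.

**Lemma 2.1.** *Let $0<\eta\le1$, and let $p^t_i$ be proportional to $\exp(-\eta\sum_{s<t}\ell^s_i)$. For any numbers $c^t\in[0,1]$,*
$$\sum_tp^t\cdot\ell^t-\min_iL_i\le\frac{\ln N}\eta+\eta\sum_t\sum_ip^t_i(\ell^t_i-c^t)^2.$$

*Proof.* Use $e^{-z}\le1-z+z^2$ for $|z|\le1$, together with $\ln(1+z)\le z$. This gives
$$-\frac1\eta\ln\sum_ip_i^te^{-\eta\ell_i^t}\ge p^t\cdot\ell^t-\eta\sum_ip_i^t(\ell_i^t-c^t)^2.$$
The left sides add up to $-\frac1\eta\ln\big(\frac1N\sum_ie^{-\eta L_i}\big)\le\min_iL_i+(\ln N)/\eta$. ∎

**Lemma 2.2.** *Let $C\subseteq Y$, and let $\Pi$ be a finite set of real functions on $C$ containing $\ell_1,\ldots,\ell_N$. For a distribution $q$ on $C$, put $g_i(q)=\ell_i(q)-\min_{\pi\in\Pi}\pi(q)$. Suppose that $\sum_{i\in A}g_i(q)=0$ implies $d_A(q)=0$. Then there is a $\gamma>0$ such that $\sum_{i\in A}g_i(q)\ge\gamma\,d_A(q)$ for all $q$.*

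*Proof.* The distributions for which a given $\pi$ attains the minimum form a polytope, and both sides are linear on it. It is therefore enough to satisfy the inequality at the finitely many vertices of these polytopes. At each vertex the left side is nonnegative, and it is positive if $d_A$ is. ∎

Apply the lemma with $\Pi=\{\ell_1,\ldots,\ell_N\}$ to every cell $C$ and every set $A$ such that $C$ supports no tie for $A$. From now on, $\gamma\in(0,1]$ is a constant that works for all these pairs.

## 3 A Special Case

We start with a routing problem that displays the whole hierarchy. A driver travels along highway segments $m,m-1,\ldots,1$, and she may take exit $j$ just before segment $j$. Segment $j$ costs $v_j\in\{0,1\}$, and exit $j$ costs $f_j\in\{0,j\}$. We call an edge *jammed* when it has its larger cost. The $N=m+1$ routes cost
$$c_i=f_i+v_{i+1}+\cdots+v_m,\qquad i=0,\ldots,m,$$
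where $f_0=0$. The losses are $c_i/m$, and a query asks whether one edge is jammed. When every edge is jammed, all routes cost $m$.

**Theorem 3.1.** *The highway model has $R_T=\Theta(T^{1/2^{B+1}})$ for $0\le B<m$, and $R_T=O(1)$ for $B\ge m$.*

For some intuition, take $m=2$ and $B=1$. A query to exit 1 tells the driver which of routes 0 and 1 is better, but leaves her exposed to fluctuations of order $\sqrt T$ against route 2. A query to exit 2 tells her that route 2 is best or that it is worst. In the second case she gains on route 2, on average, whenever routes 0 and 1 differ. About $\sqrt T$ such rounds cover her exposure, and they cost about $T^{1/4}$ against routes 0 and 1.

*Proof (of Theorem 3.1).* By Theorem 4.1 below, it suffices to compute the depth.

Let $A$ be a set of at least two routes, and let $j=\max A$. For $i<j$,
$$c_i-c_j=(f_i+v_{i+1}+\cdots+v_j)-f_j,$$
and the quantity in parentheses lies in $[0,j]$. Once $f_j$ is known, each difference $c_i-c_j$ therefore has a fixed sign. If its mean is zero, it vanishes on the whole support. So one query excludes all ties for $A$. It follows that no chain of length at most $B$ is blocking. For $B\ge m$ the driver can query every exit, and no chain is blocking.

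Now let $B<m$, and put $A_j=\{0,\ldots,j\}$ for $1\le j\le B+1$. Given a query strategy, answer "jammed" throughout. For some $j\le B+1$, neither segment $j$ nor exit $j$ is queried. Jam all other edges, and independently let $v_j=0$ with probability $1/2$ and $f_j=0$ with probability $1/(2j)$.

The routes in $A_j$ then have mean cost $m-1/2$, and the others cost $m$. Also $c_0\ne c_j$ with positive probability. This is a tie for $A_j$, so the chain is blocking and the depth is $B+1$. ∎

The same rates occur with the queries of [7].

**Corollary 3.1.** *For every $N\ge2$ there is a finite set of loss vectors, written in binary, on which $B$ queries to arbitrary bits give $R_T=\Theta(T^{1/2^{B+1}})$ for $B\le N-2$, and $R_T=O(1)$ for larger $B$.*

*Proof.* Let $m=N-1$. Each loss consists of $m$ fields of $\lceil\log_2N\rceil$ bits, followed by $2m$ further bits. For every highway state and every $s\in[m]$, include the following vector. Entry $i$ has $c_i$ in field $s$, zeros in the other fields, and the states of the edges in its last $2m$ bits.

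Differences of losses are positive multiples of differences of route costs, so the first half of the preceding proof still applies. For the second half, answer zero to every query to a field. Fewer than $m$ queries leave some field untouched in all entries, and we place the tie in that field. ∎

## 4 Main Result

**Theorem 4.1.** *Consider a finite query model in the protocol of Section 2.*

1. *If its depth is a finite number $k$, then $R_T=\Theta(T^{1/2^k})$. In particular, $R_T\le(12k^2N^2/\gamma)\,T^{1/2^k}$.*
2. *If its depth is infinite, then $R_T\le(N\ln N)/\gamma$.*

Thus any improvement over $\sqrt T$ brings the regret down to $O(T^{1/4})$, any further improvement brings it to $O(T^{1/8})$, and so on. Our algorithms choose their queries deterministically, while the lower bound allows random queries.

Both upper bounds use the following lemma, which turns the absence of ties into a saving of loss.

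**Lemma 4.1.** *Suppose that a cell $C$ supports no tie for any of $A_1,\ldots,A_n$. Let $p$ be a distribution on actions with $p_i\ge w_j\ge0$ whenever $i\in A_j$. Then there is a distribution $\hat p$ such that*
$$(p-\hat p)\cdot\ell(y)\ge\frac\gamma n\sum_{j=1}^nw_j\,d_{A_j}(y)\qquad\text{for all }y\in C.$$

*Proof.* Let $q$ be a distribution on $C$, and let $b$ be a best action for $q$. For every $j$,
$$p\cdot\ell(q)-\ell_b(q)=\sum_ip_ig_i(q)\ge w_j\sum_{i\in A_j}g_i(q)\ge\gamma w_jd_{A_j}(q).$$
Averaging over $j$ shows that the point mass at $b$ satisfies the required inequality in expectation under $q$. The minimax theorem gives one $\hat p$ that satisfies it for all $y\in C$. ∎

### 4.1 The Algorithm

Suppose that the depth is a finite $k$. Define the scales
$$M_j=\frac1\varepsilon\left(4T^{1/2^k}\right)^{2^{j-1}}\quad(j\in[k]),\qquad\text{where }\varepsilon=\frac\gamma{2kN},$$
and write $M=M_1$. They satisfy
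$$M\ge4,\qquad M_{j+1}=\varepsilon M_j^2\ge4M_j,\qquad M_k^2\ge T.$$
Let
$$\psi(x)=\frac M2\sum_{j=1}^k\Big(\big(1-x/M_j\big)^+\Big)^2,\qquad f(x)=-\psi'(x)=\sum_{j=1}^k\frac M{M_j}\big(1-x/M_j\big)^+.$$
The function $f$ decreases continuously from $\infty$ to $0$. We use it as a weight function, with the implicit normalization of Audibert and Bubeck [1].

Let $L=(L_1,\ldots,L_N)$ be the losses accumulated before the current round. The algorithm proceeds as follows.

**Step 1.** Find $\lambda$ with $\sum_if(L_i-\lambda)=1$. Put $x_i=L_i-\lambda$ and $p_i=f(x_i)$.

**Step 2.** Put $A_j=\{i:x_i\le M_j+1\}$ for $1\le j<k$. Run a query strategy none of whose cells supports a tie for any of these sets. Let $C$ be the cell reached.

**Step 3.** Draw an action from a distribution $\hat p$ such that
$$(p-\hat p)\cdot\ell(y)\ge NM\sum_{j<k}\frac{d_{A_j}(y)}{M_j^2}\qquad\text{for all }y\in C.\tag{4.1}$$

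Step 2 is possible because no chain of length $k-1$ is blocking. For Step 3, note that $i\in A_j$ implies $x_i\le M_{j+1}/2$, and therefore
$$p_i\ge\frac M{2M_{j+1}}=\frac{kNM}{\gamma M_j^2}.$$
Lemma 4.1 now shows that the linear program (4.1) is feasible. When $k=1$, we simply take $\hat p=p$.

### 4.2 Proof of the Upper Bounds

For finite depth, we use the potential
$$\Psi(L)=\max_\lambda\Big(\lambda-\sum_i\psi(L_i-\lambda)\Big).$$
The expression is concave in $\lambda$, and Step 1 finds its maximizer. Taking $\lambda=0$ gives $\Psi(0)\ge-kNM/2$. Since $\psi(x)\ge\max\{0,-x\}$, we also have $\Psi(L)\le\min_iL_i$.

Consider a round with state $y$ and loss vector $\ell$. Set $A_0=\emptyset$ and $A_k=[N]$. Let $a$ be an action with the smallest $x_a$, and put $u_i=\ell_i-\ell_a$.

Suppose that $i\in A_j\setminus A_{j-1}$. Then $a\in A_j$, so $u_i^2\le d_{A_j}(y)$. The first $j-1$ terms of $\psi$ vanish on $[x_i-1,x_i+1]$. On this interval $\psi'$ is therefore Lipschitz with constant $\sum_{j'\ge j}M/M_{j'}^2\le2M/M_j^2$. Hence
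$$\psi(x_i+u_i)\le\psi(x_i)-p_iu_i+\frac M{M_j^2}\,d_{A_j}(y).$$
Evaluating the expression for $\Psi(L+\ell)$ at $\lambda+\ell_a$, we get
$$\Psi(L+\ell)\ge\lambda+\ell_a-\sum_i\psi(x_i+u_i)\ge\Psi(L)+p\cdot\ell-NM\sum_{j=1}^k\frac{d_{A_j}(y)}{M_j^2}.$$
The saving (4.1) cancels every term of the sum except the last. As $M_k^2\ge T$, this leaves
$$\hat p\cdot\ell\le\Psi(L+\ell)-\Psi(L)+\frac{NM}T.$$
Summing over at most $T$ rounds bounds the regret by
$$\Big(\frac k2+1\Big)NM\le\frac{12k^2N^2}\gamma\,T^{1/2^k}.$$

For infinite depth, we follow the argument of [7], with Lemma 4.1 in place of its rule for moving probabilities. Use exponential weights with $\eta=\gamma/N$. In each round, renumber the actions so that $p_1\ge\cdots\ge p_N$, and let $A_j=[j]$.

This chain is not blocking, so some query strategy excludes ties for all its sets. Lemma 4.1 then gives a saving of at least
$$\eta\sum_jp_jd_{A_j}(y)\ge\eta\sum_jp_j(\ell_j-\ell_1)^2.$$
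By Lemma 2.1 with $c^t=\ell_1$, the regret is at most $(\ln N)/\eta=(N\ln N)/\gamma$. ∎

## 5 The Lower Bound

We complete the proof of Theorem 4.1 by showing that depth $k$ forces regret $\Omega(T^{1/2^k})$. The player can influence which ties are played, so we need a fluctuation bound that allows the variance to be random.

**Lemma 5.1.** *Let $Z$ be the final value of a finite martingale that starts at zero and has increments in $[-2,2]$. Let $V$ be the sum of its conditional variances. If $u\ge1$ and $\Pr[V\ge u]\ge\beta$, then $\mathbb EZ^+\ge\beta\sqrt u/8$.*

*Proof.* Stop the martingale when its absolute value first reaches $\sqrt u$. Let $Z'$ and $V'$ be the stopped quantities. Then $|Z'|\le3\sqrt u$, so $\mathbb EV'=\mathbb EZ'^2\le3\sqrt u\,\mathbb E|Z'|$. If $V\ge u$, then $|Z'|\ge\sqrt u$ or $V'\ge u$. Markov's inequality gives $\beta\le4\,\mathbb E|Z'|/\sqrt u$. Finally, $\mathbb E|Z'|\le\mathbb E|Z|=2\,\mathbb EZ^+$. ∎

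### 5.1 The Adversary

Fix a shortest blocking chain $A_1\subset\cdots\subset A_k$ and an action $a\in A_1$. Call a cell *good* if it supports a tie for some $A_j$. For each good cell, fix one such tie and call its index $j$ the *level* of the cell.

Under a tie of level $j$, the differences $\ell_a-\ell_i$ with $i\in A_j$ have mean zero and are not all identically zero. Hence their variances add up to at least a constant $v\in(0,1]$, which we take to be the same for all good cells.

The queries and answers of one round form a finite game of perfect information. Because the chain is blocking, the player has no deterministic strategy that always avoids good cells. By backward induction, the adversary can answer the queries one at a time so that every sequence of queries ends in a good cell. This also works against random queries.

Define
$$c=\frac{\sqrt{v/N}}{8kN},\qquad\theta_k=\lfloor T/k\rfloor,\qquad\theta_{j-1}=\Big\lfloor\frac{c\sqrt{\theta_j}}{2k}\Big\rfloor\quad(2\le j\le k).$$
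Then $\theta_1\le\cdots\le\theta_k$ and $\sqrt{\theta_1}=\Theta(T^{1/2^k})$. We assume that $T$ is large enough for $\theta_1\ge N/v$.

In each round, the adversary steers to a good cell and draws the state from its tie. It ends the game as soon as some level $j$ has been played $\theta_j$ times. This takes at most $\sum_j\theta_j\le T$ rounds.

### 5.2 The Regret

Action $a$ is optimal under every tie that is played, so $\mathbb E[L_{\mathcal A}-L_a]\ge0$. For every $i$, the expected regret is therefore at least $\mathbb E(L_a-L_i)^+$.

Center each increment of $L_a-L_i$ by its mean given the past and the answers of that round. Let $Z_i$ be the final value of the resulting martingale, and let $V_i$ be the sum of its conditional variances.

Some level $j$ ends the game with probability at least $1/k$. In that event, $\sum_{i\in A_j}V_i\ge v\theta_j$. So some $i\in A_j$ satisfies $\Pr[V_i\ge v\theta_j/N]\ge1/(kN)$, and Lemma 5.1 gives
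$$\mathbb EZ_i^+\ge c\sqrt{\theta_j}.$$

For this $i$, the conditional mean of $\ell_a-\ell_i$ is zero in rounds of level at least $j$. It is at least $-1$ in the other rounds, of which there are at most $\theta_1+\cdots+\theta_{j-1}\le c\sqrt{\theta_j}/2$. Hence
$$\mathbb E(L_a-L_i)^+\ge\mathbb EZ_i^+-\frac c2\sqrt{\theta_j}\ge\frac c2\sqrt{\theta_1}=\Omega\big(T^{1/2^k}\big).$$
This proves Theorem 4.1. ∎

## 6 An Adversary That Cannot See the Queries

Suppose now that the adversary fixes the state of each round before the queries, while the rest of the protocol is unchanged.

A *plan* $\pi$ is a query strategy with an action at each leaf, and $\pi(y)$ denotes its loss in state $y$. Each action is a plan that asks nothing. A plan is *optimal for $q$* if it minimizes $\pi(q)$ among all plans.

**Theorem 6.1.** *Consider a finite query model in which each state is fixed before the queries. If some distribution $q$ has two optimal plans that are actions $i,j$ with $d_{\{i,j\}}(q)>0$, the optimal regret is $\Theta(\sqrt T)$. Otherwise it is bounded.*

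This adversary is weaker than that of Section 2. Hence every model of depth at least two has bounded regret against it. On the highway, for instance, one hidden query per round is enough.

*Proof.* In the first case, draw $T$ independent states from $q$. No plan beats action $i$ in expectation, so the regret is at least $\mathbb E(L_i-L_j)^+$. This is $\Omega(\sqrt T)$ by Lemma 5.1, and Lemma 2.1 gives the matching upper bound.

In the second case, apply Lemma 2.2 to each pair $\{i,j\}$, with $C=Y$ and with $\Pi$ the set of plans. By the minimax theorem, there are a constant $\eta\in(0,1]$ and random plans $\pi_{ij}$ such that
$$\mathbb E\,\pi_{ij}(y)\le\frac{\ell_i(y)+\ell_j(y)}2-\frac\eta2\,|\ell_i(y)-\ell_j(y)|\qquad\text{for all }y.$$
We use these plans as comparisons are used in [5, 8]. Draw $i$ and $j$ independently from the exponential weights $p$, and run $\pi_{ij}$. The expected loss is at most $p\cdot\ell-\eta\sum_ip_i(\ell_i-p\cdot\ell)^2$. By Lemma 2.1, the regret is at most $(\ln N)/\eta$. ∎

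## 7 Bandit Feedback

In this section the adversary fixes a sequence of exactly $T$ states in advance. The player's *observation* in a round consists only of her answers and her own loss. Let $S_\pi(q)$ be its distribution when she uses plan $\pi$ and the state is drawn from $q$.

**Definition 7.1.** An *obstruction* consists of a distribution $p$ on actions and distributions $q^0$ and $q^i$, for $p_i>0$, on states. With $\Pi_0$ the set of plans optimal for $q^0$, we require:

1. Every action with $p_i>0$ belongs to $\Pi_0$.
2. For $\pi\in\Pi_0$, each observation that is impossible under $q^0$ has the same probability under all $q^i$ with $p_i>0$.
3. For $\pi\in\Pi_0$, we have $\sum_ip_i\big(\pi(q^i)-\ell_i(q^i)\big)>0$.

**Theorem 7.1.** *With bandit feedback and an oblivious adversary, a finite query model has optimal regret $\Theta(\sqrt T)$ if it has an obstruction, and $O(T^{2/5}\ln T)$ otherwise. Some model with two actions and $B=1$ has no obstruction and has optimal regret $\Omega(T^{2/5})$.*

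Write $H(\mu,\nu)=\sum_s(\sqrt{\mu_s}-\sqrt{\nu_s})^2$. We use the standard inequalities $\mathrm{TV}^2\le H\le\mathrm{KL}\le\chi^2$ and the chain rule for KL.

Given a distribution $p$ on actions and distributions $q^1,\ldots,q^N$ on states, put $\bar q=\sum_ip_iq^i$ and $I=\{i:p_i\ge1/T\}$. For each plan, define
$$r_\pi=\pi(\bar q)-\sum_ip_i\ell_i(q^i),\qquad h_\pi=\max_{i\in I}H\big(S_\pi(q^i),S_\pi(\bar q)\big).$$
The upper bound rests on the next lemma, which we prove in Section 7.2.

**Lemma 7.1.** *If there is no obstruction, there is a constant $K$ with the following property. For all large $T$ and all $p,q^1,\ldots,q^N$, some plan has $r_\pi\le KT^{2/5}(h_\pi+1/T)$.*

### 7.1 Proof of the Two Bounds

*No obstruction.* We use the information-ratio method of Russo and Van Roy [12], with a logarithmic potential as in Lattimore [10]. By the minimax theorem, it suffices to handle a known distribution over sequences of states.

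Given the history, let $p$ be the distribution of the best action in hindsight. Let $q^i$ be the distribution of the next state given also that this action is $i$. The player uses the plan from Lemma 7.1, so her expected regret in the round is $r_\pi$.

Let $\mu=S_\pi(q^i)$, $\nu=S_\pi(\bar q)$ and $\theta=Tp_i/(1+Tp_i)$. By Bayes' rule, $\ln(1+Tp_i)$ decreases in expectation by $\mathrm{KL}\big(\nu\,\|\,(1-\theta)\nu+\theta\mu\big)\ge0$. For $i\in I$ we have $\theta\ge1/2$, and so
$$\Big|\sqrt{(1-\theta)\nu_s+\theta\mu_s}-\sqrt{\nu_s}\Big|\ge\frac{|\mu_s-\nu_s|}{4(\sqrt{\mu_s}+\sqrt{\nu_s})}=\frac{|\sqrt{\mu_s}-\sqrt{\nu_s}|}4.$$
Hence $\sum_i\ln(1+Tp_i)$ decreases in expectation by at least $h_\pi/16$. This potential lies in $[0,N\ln(1+T)]$, so the total regret is at most $KT^{2/5}\big(16N\ln(1+T)+1\big)$.

*An obstruction.* The algorithm Exp3 [2] gives $O(\sqrt T)$ without queries. For the lower bound, let $\varepsilon=c/\sqrt T$ with a small constant $c$. In *world $i$*, where $p_i>0$, draw the states independently from $(1-\varepsilon)q^0+\varepsilon q^i$. In a reference world, use $(1-\varepsilon)q^0+\varepsilon\bar q$.

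In world $i$, a plan $\pi\in\Pi_0$ has regret $\varepsilon\rho_i(\pi)$ per round against action $i$, where $\rho_i(\pi)=\pi(q^i)-\ell_i(q^i)\in[-1,1]$. For large $T$, any other plan has regret at least a positive constant, and for it we set $\rho_i(\pi)=1$. By condition 3, there is a $\rho>0$ with $\sum_ip_i\rho_i(\pi)\ge\rho$ for every plan.

We may assume that the regret is at most $\varepsilon T$ in every world $i$. Plans outside $\Pi_0$ are then used $O(\varepsilon T)$ times in expectation. In one round, the $\chi^2$ divergence of world $i$ from the reference world is $O(\varepsilon^2)$ for plans in $\Pi_0$, by condition 2, and $O(\varepsilon)$ for other plans.

The transcripts thus have KL divergence $O(c^2)$, and total variation distance at most $\rho/4$ if $c$ is small. Passing to the reference world changes $\mathbb E\sum_t\rho_i(\pi_t)$ by at most $\rho T/2$. The $p$-average of the regrets is therefore at least $\varepsilon\rho T/2=\Omega(\sqrt T)$. ∎

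### 7.2 Proof of Lemma 7.1

We use Hoffman's bound [9]. If the system $Dx\le b$ is feasible, every point that violates its inequalities by at most $\xi$ lies within distance $c_D\xi$ of a solution, where $c_D$ depends only on the matrix $D$. Only finitely many matrices occur below.

Put $\delta=T^{-2/5}$, and suppose that the inequality of the lemma fails for every plan, with some $K\ge1$. We construct an obstruction. The implicit constants below do not depend on $K$.

Let $\Phi=\min_\pi\pi(\bar q)$, $g_\pi=\pi(\bar q)-\Phi$ and $\rho=\min_\pi r_\pi$. Then
$$r_\pi=g_\pi+\rho,\qquad h_\pi\le\delta(g_\pi+\rho),\qquad\rho>K\delta^{3/2}.$$

First, we show that only nearly optimal actions matter. An action $j$ reveals its own loss, so for $i\in I$,
$$|\ell_j(q^i)-\ell_j(\bar q)|\le\sqrt{h_j}\le\sqrt{\delta(g_j+\rho)}.\tag{7.1}$$
With $j=i$, the inequality of arithmetic and geometric means gives
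$$\Phi-\ell_i(q^i)\le(\delta+\rho-g_i)/2.\tag{7.2}$$
Since $\rho=\sum_ip_i(\Phi-\ell_i(q^i))$, we get $\rho\le(\delta+\rho)/2+N/T$. Hence $\rho\le2\delta$ for large $T$. Also $\rho>N/T$, so some $j\in I$ has $\Phi>\ell_j(q^j)$. By (7.2), this action has $g_j\le3\delta$.

For $i\in I$, put $\sigma(i)=i$ if $g_i\le15\delta$, and $\sigma(i)=j$ otherwise. In the latter case, (7.1) and (7.2) give $\ell_j(q^i)\le\Phi+6\delta\le\ell_i(q^i)$. Therefore every plan satisfies
$$\sum_{i\in I}p_i\big(\pi(q^i)-\ell_{\sigma(i)}(q^i)\big)\ge\rho-N/T.\tag{7.3}$$

Next, we find $q^0$. All the actions $\sigma(i)$ are within $15\delta$ of optimal for $\bar q$. There are finitely many sets of actions, so for large $T$ compactness gives a distribution for which all these actions are optimal plans. By Hoffman's bound, there is such a distribution $q^0$ within $O(\delta)$ of $\bar q$.

Let $\pi$ be optimal for $q^0$. Then $g_\pi=O(\delta)$, and hence $h_\pi=O(\delta^2)$. An observation of $\pi$ that is impossible under $q^0$ has probability $\nu_s=O(\delta)$ under $\bar q$. For $i\in I$, its probability under $q^i$ differs from $\nu_s$ by at most
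$$\sqrt{h_\pi}\,\big(2\sqrt{\nu_s}+\sqrt{h_\pi}\big)=O(\delta^{3/2}).$$

Finally, we remove these differences. Consider the distributions that give all such observations, for all plans optimal for $q^0$, the same probabilities as $\bar q$ does. They form a polytope containing $\bar q$. By Hoffman's bound, each $q^i$ with $i\in I$ can be moved into this polytope by a distance of $O(\delta^{3/2})$. If $K$ is a large enough constant, the left side of (7.3) stays positive.

Now merge the indices with the same $\sigma(i)$, by adding their weights and taking the weighted average of their distributions. After the weights are normalized, the result is an obstruction. ∎

### 7.3 The Exponent 2/5 Is Attained

Take two actions with losses in $\{0,\frac12,1\}$, and let $B=1$. A state is *neutral* if $\ell_1=\ell_2$. Every other state has $\ell_1=\frac12$ and $\ell_2\in\{0,1\}$, has a better action $z$, and is either *plain* or *tricky*. There are six queries.

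- Four *guides* each name an action. Two are assigned to each value of $z$. In neutral states their answers are arbitrary, and in plain states all name $z$. In a tricky state exactly one guide errs, and it is one of the two assigned to $z$.
- Two *detectors* each report whether $\ell_2=\frac12$, together with a bit. The two bits agree except in tricky states, where detector $z$ shows 1 and the other shows 0.

The model contains every state allowed by these rules.

*There is no obstruction.* Suppose that there is one. By conditions 1 and 3, both actions have positive weight and are optimal for $q^0$. Each is then the worse action on half of the non-neutral probability mass of $q^0$. A random guide errs on at most a quarter of that mass. So $q^0$ is supported on neutral states, and every plan is optimal for it.

Consider asking a detector and playing action 1. The observation "$\ell_2\ne\frac12$, bit 1, loss $\frac12$" is impossible under $q^0$. Let $t^i_z$ be the probability under $q^i$ of a tricky state with better action $z$. Subtracting condition 2 for the two detectors gives $t^1_1-t^1_2=t^2_1-t^2_2$. Hence some $z$ satisfies $t^i_z=\min\{t^i_1,t^i_2\}$ for both $i$.

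Under $q^i$, a guide assigned to $z$ errs with probability at most $t_z^i$, whereas action $i$ errs with probability at least $t_z^i$. Following this guide violates condition 3.

*The regret is $\Omega(T^{2/5})$.* Let $\delta=T^{-2/5}$. In world $z$, draw each state independently as follows, with all remaining choices uniform.

- With probability $\delta$, take a plain state with better action $z$.
- With probability $\delta^{3/2}$, take a tricky state with better action $z$.
- With probability $\delta$, take a neutral state in which all guides name the other action. Its common loss is $0$ in world 1 and $\frac12$ in world 2.
- Otherwise, take a uniformly random neutral state.

Action $z$ is always a best action in world $z$, so no round has negative regret. Let the *price* of a plan be the sum of its one-round regrets in the two worlds.

Following a guide has price $\delta^{3/2}/4$. For such a plan, the first and third cases together contribute the same observations in both worlds, and every observation has probability $\Omega(1)$. So the KL divergence between the worlds is $O(\delta^3)=o(1/T)$ per round.

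Any other plan has price at least $\delta/2$. Indeed, on plain states it either contradicts a guide or picks its action with the same distribution in both worlds. Its KL divergence is $O(\delta^2)$, for the following reason. Observations that are possible in neutral states have probability $\Omega(1)$ and differ by $O(\delta)$ between the worlds. The remaining ones arise from a detector followed by action 1, and have probability $\delta/2+O(\delta^{3/2})$ in both worlds.

Record the game until it ends or $\lceil c\delta^{-2}\rceil$ plans of the second kind have been used. For a small constant $c$, the records in the two worlds have total variation distance at most $1/2$. Every record has total price at least
$$\min\big\{T\delta^{3/2}/4,\ c/(2\delta)\big\}=\Omega(T^{2/5}).$$
Since no round has negative regret, the expected regrets in the two worlds add up to at least half of this amount. This completes the proof of Theorem 7.1. ∎
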